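\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Approximating simple games of small dimension and codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks what a simple game looks like when its dimension $d$ and its codimension $c$ are both small. We prove that, after asking $O(\varepsilon^{-37}\log 2d\,\log 2c)$ adaptively chosen players for their votes, a weighted majority game depending on the answers gives the right outcome for all but a fraction $\varepsilon$ of the coalitions. Hence a game that differs from every weighted game on a fixed fraction of the coalitions has a player of Banzhaf index $\Omega(1/(\log 2d\,\log 2c))$. For small fixed $\varepsilon$, both bounds are optimal up to factors polylogarithmic in $\log 2d\,\log 2c$. If the automorphism group is transitive on the $n$ players and $\log 2d\,\log 2c=o(n)$, then the game agrees with a rule $[q;1,\ldots,1]$ on all but a vanishing fraction of the coalitions. Here $o(n)$ cannot be replaced by $O(n)$.

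\medskip
\noindent
\textbf{Keywords:} Simple games, Dimension, Codimension, Banzhaf index, Decision trees, May's theorem\\
\textbf{MSC:} 91B12, 91A12, 06E30
\end{abstract}

\section{Introduction and preliminaries}

We study the simple games that have a short representation as an intersection of weighted games and also a short representation as a union of weighted games.

A \emph{simple game} $\Gamma=(N,\cW)$ consists of the players $N=\{1,\ldots,n\}$ and a family $\cW$ of \emph{winning} coalitions closed under supersets. The other coalitions are \emph{losing} and form the family $\cL$. In the \emph{weighted majority game} (\WMG) $[q;w_1,\ldots,w_n]$, with nonnegative entries, $S$ wins when $\sum_{i\in S}w_i\ge q$. We call $[q;1,\ldots,1]$ a \emph{quota game}. The two games with $\cW=\emptyset$ or $\cL=\emptyset$ count as quota games. The \emph{dimension} $\dim(\Gamma)$ is the least number of \WMG{}s with intersection $\Gamma$~\cite{TaZw99}, and the \emph{codimension} $\codim(\Gamma)$ is the least number with union $\Gamma$~\cite{FM10}. They are at most the number $|\cL^M|$ of maximal losing coalitions and the number $|\cW^m|$ of minimal winning coalitions, respectively, provided that $\cW,\cL\neq\emptyset$. They coincide if $\Gamma$ is \emph{self-dual}, that is, if exactly one of $S$ and $N\setminus S$ wins for every $S$. See \cite[Lemmas 1 and 2]{KMOS16} for both facts. Writing $\log$ for the binary logarithm, we put
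\[
 \Lambda(\Gamma)=\log\bigl(2\dim(\Gamma)\bigr)\cdot\log\bigl(2\codim(\Gamma)\bigr).
\]

We identify a coalition with its vector of votes in $X=\{-1,1\}^n$, and $X$ carries the uniform distribution throughout. The \emph{distance} between two games is the fraction of coalitions on which they disagree. The (non-normalized) \emph{Banzhaf index} $\beta_i$ is the probability that changing the vote of player $i$ changes the outcome. A game is \emph{transitive} if any player can be mapped to any other by a permutation of $N$ that preserves $\cW$. A \emph{\WMG-tree} is a binary decision tree in which each inner node asks for the vote of one player and each leaf carries a \WMG, which decides the coalitions reaching that leaf. Its distance from a game is defined in the same way.

Kurz, Molinero, Olsen and Serna~\cite{KMOS16} compared the two parameters and exhibited games of linear dimension and exponential codimension. Further gaps of this kind appear in~\cite{ODSl17,Ku20}. For instance, the games of \cite[Theorem 3.7]{Ku20} are unions of two \WMG{}s and have exponential dimension. We ask which games \emph{avoid} such a gap. Weighted games do, and so do games with few players. Our main result says that, up to a small error, a game with both parameters small is a combination of these two kinds. Below, $\kappa$ is an absolute constant and $0<\varepsilon<1$.

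\begin{theorem}\label{thm:tree}
Every simple game $\Gamma$ is within distance $\varepsilon$ of a \WMG-tree of depth at most $\kappa\,\varepsilon^{-37}\Lambda(\Gamma)$.
\end{theorem}

\begin{theorem}\label{thm:banzhaf}
If a simple game $\Gamma$ has distance at least $\varepsilon$ from every \WMG, then some player has Banzhaf index at least $\varepsilon^{38}/(\kappa\Lambda(\Gamma))$.
\end{theorem}

\begin{theorem}\label{thm:may}
If $\Gamma$ is a transitive simple game with $n$ players and $\Lambda(\Gamma)\le\varepsilon^{36}n/\kappa$, then $\Gamma$ is within distance $\varepsilon$ of a quota game.
\end{theorem}

Nothing is assumed about the weights in the two representations, and the first two bounds do not depend on $n$. We have not tried to optimize the powers of $\varepsilon$.

The closest earlier results that we know concern covers by subcubes instead of weighted games. A Boolean function with a DNF of width $k$ and a CNF of width $l$ has a decision tree of depth $kl$~\cite{BI87,Ta89}. Versions for the number of terms and clauses are in~\cite{EH89,JRSW99}, and an approximate version is due to Smyth~\cite{Sm02}. O'Donnell, Saks, Schramm and Servedio~\cite{OSSS05} showed that a balanced function with a shallow decision tree has an influential variable. These results say little about a game such as simple majority, where $|\cW^m|$ and $|\cL^M|$ are exponential although $\Lambda=1$. Theorem~\ref{thm:may} is an approximate relative of May's theorem~\cite{May52}. Bartholdi \emph{et al.}~\cite{BHJTY21} showed that many rules besides majority appear when May's anonymity is weakened to transitivity, and they bounded the size of winning coalitions by an argument on the automorphism group. We use a similar averaging argument. Approximate weightedness in a different sense, for games with a completeness property and large classes of equivalent players, is studied in~\cite{EiHa26}.

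Our proof borrows two techniques. One is the division of a weight vector into a few large weights and a regular remainder~\cite{Se07,DGJSV10}, applied to intersections of halfspaces in~\cite{OST18}. The other is to fix coordinates of a set until the remaining ones have almost full entropy~\cite{GLMWZ16,GPW17}. The main new step is Lemma~\ref{lem:key}, which extracts a single weight vector from the two representations.

Two consequences of known results will be needed. The first is the hybrid argument of \cite[Theorem 3.1]{OSSS05}.

\begin{lemma}\label{lem:hybrid}
If $\Gamma$ is within distance $\eta$ of a \WMG-tree of depth $h$, then it is within distance $\eta+\frac h2\max_i\beta_i$ of a \WMG.
\end{lemma}
\begin{proof}
Take independent uniform $x,y\in X$, and let $i_1,\ldots,i_s$ be the players asked on input $x$. Let $u_t$ agree with $x$ on $i_{t+1},\ldots,i_s$ and with $y$ elsewhere, so that $u_s=y$. Condition on the first $t-1$ answers, and suppose that the tree has not stopped. Then $u_{t-1}$ is uniform, and $u_t$ arises from it by resampling the vote of $i_t$. So $\Gamma$ decides $u_0$ and $y$ differently with probability at most $\frac h2\max_i\beta_i$. The point $u_0$ is uniform and reaches the leaf of $x$, so the \WMG of that leaf decides $u_0$ wrongly with probability at most $\eta$. For fixed $x$, the decision of this \WMG on $u_0$ is a \WMG in $y$. It remains to choose the best $x$.
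\end{proof}

\begin{lemma}\label{lem:far}
If $\frac14\le\Pr(\cW)\le\frac34$ and $\sum_i\beta_i^2\le\frac1{200}$, then $\Gamma$ has distance at least $\frac1{100}$ from every \WMG.
\end{lemma}
\begin{proof}
View $\Gamma$ and a \WMG as functions $f,g\colon X\to\{-1,1\}$, and let $P$ be the orthogonal projection of $L^2(X)$ onto the affine functions. Every threshold function satisfies $\E(Pg)^2\ge\frac12$, see~\cite{GL94} or \cite[Theorem 5.2]{OD14}. By monotonicity $\E[f(x)x_i]=\beta_i$, so $\E(Pf)^2\le0.255$. Hence $4\Pr(f\ne g)=\E(f-g)^2\ge(\sqrt{0.5}-\sqrt{0.255})^2>0.04$.
\end{proof}

\section{Limits of the approximation}

We begin with three examples that show how far the theorems can be improved. The first shows that the order $n$ in Theorem~\ref{thm:may} is optimal. It is a balanced variant of the AND--OR trees used in~\cite{JRSW99}.

\begin{example}\label{ex:andor}
Let $\Gamma_0$ be the game $[1;1]$, and let $p_t$ be the fraction of winning coalitions of $\Gamma_t$. The game $\Gamma_{t+1}$ is played on two disjoint copies of $\Gamma_t$. A coalition has to win in both copies if $p_t\ge\frac12$ (an AND step), and in at least one otherwise (an OR step). Then $\Gamma_t$ is transitive and has $n=2^t$ players.

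The numbers $q_t=\max(p_t,1-p_t)$ satisfy $q_{t+1}=\max(q_t^2,1-q_t^2)$. Thus $\frac12\le q_t\le\frac34$ and $q_tq_{t+1}\le\frac{27}{64}<\frac12$. Every Banzhaf index of $\Gamma_t$ equals $q_0\cdots q_{t-1}$, so $\sum_i\beta_i^2=\prod_{s<t}2q_s^2\to0$. By Lemma~\ref{lem:far}, for large $t$ the game has distance at least $\frac1{100}$ from every \WMG.

An AND step doubles $\log|\cW^m|$ and an OR step increases it by one. As $(\frac34)^4<\frac12$, no three consecutive steps are of the same kind. If there are $j$ AND steps, we get $\log|\cW^m|\le2(1+2+\cdots+2^j)$, and so $\log(2|\cW^m|)\le2^{j+2}$. Dually, $\log(2|\cL^M|)\le2^{t-j+2}$. Therefore $\Lambda(\Gamma_t)\le16n$.
\end{example}

The second example, a variant of the tribes game of Ben-Or and Linial~\cite{BL85}, shows that the dependence on $\Lambda$ in Theorems~\ref{thm:tree} and~\ref{thm:banzhaf} is optimal up to polylogarithmic factors.

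\begin{example}\label{ex:tribes}
A committee has $w$ members and approves if one of them does. A chamber consists of $w2^w$ disjoint committees and approves if all of them do. This has probability $p=(1-2^{-w})^{w2^w}\sim e^{-w}$ as $w\to\infty$. Take $m=\lfloor1/p\rfloor$ disjoint chambers, so that $n=mw^22^w$, and let a coalition win if some chamber approves. From $|\cL^M|=(w2^w)^m$ and $|\cW^m|=m\,w^{w2^w}$ we obtain $\Lambda=O(n\log\log n)$.

A player can be decisive only if the rest of her committee votes no and the other committees of her chamber approve. Hence $\beta_i\le4\cdot2^{-w}/m=O(\log^2n/n)$. Since $\Pr(\cL)\to1/e$, Lemma~\ref{lem:far} applies for large $w$. By Lemma~\ref{lem:hybrid}, every \WMG-tree within distance $\frac1{200}$ of the game has depth $\Omega(n/\log^2n)$.
\end{example}

The third example shows that Theorem~\ref{thm:tree} has no error-free version.

\begin{example}
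Divide $n=4r$ players into sets $A_1,A_2,B_1,B_2$ of size $r$. Let $a_1,a_2,b_1,b_2$ count the members of a coalition in these sets, and put $\ell=n(a_1+a_2-1)+(b_1+b_2-1)$. Note that $\ell=0$ only when $a_1+a_2=b_1+b_2=1$. The coalition wins if $\ell>0$, or if $\ell=0$ and $a_1=b_1$. This game is the intersection of the \WMG{}s $n\ell+a_1-b_1\ge0$ and $n\ell-a_1+b_1\ge0$. It is also the union of the \WMG{}s $n\ell+a_1+b_1\ge2$ and $n\ell-a_1-b_1\ge0$. So $\Lambda\le4$.

In a tree of depth less than $r$, the path of negative answers misses some players $i_1\in A_1$, $i_2\in A_2$, $j_1\in B_1$, $j_2\in B_2$. The coalitions $\{i_1,j_1\}$ and $\{i_2,j_2\}$ win, while $\{i_1,j_2\}$ and $\{i_2,j_1\}$ lose. No \WMG decides all four correctly, so an exact \WMG-tree has depth at least $n/4$.
\end{example}

\section{Structure of games with small dimension and codimension}

Fix a simple game $\Gamma$ and a number $0<\delta\le\frac1{10}$. The constants in $O(\cdot)$ are absolute. For a vector $v$ and $S\subseteq N$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. A \emph{halfspace} is a set $\{x\in X:v\cdot x\ge s\}$. Thus $\cL$ is a union of $\dim(\Gamma)$ halfspaces with $v\le0$, and $\cW$ is a union of $\codim(\Gamma)$ halfspaces with $v\ge0$.

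The plan is to cut these halfspaces into pieces on which a few votes are fixed and the others are nearly uniform. A losing and a winning halfspace never meet. We will see that this forces a typical losing piece and a typical winning piece either to overlap in the players that matter to them or to have almost opposite weight vectors. The first alternative can be made rare by asking few players, and the second yields a \WMG.

A \emph{cell} is a nonempty set $C\subseteq X$ together with a set $F\subseteq N$ of \emph{free} players, such that all points of $C$ agree outside $F$. For $x$ uniform on $C$ and $S\subseteq F$ let
\[
 D(C,S)=|S|\ln2-\Ent(x_S)\ge0,\qquad D(C)=D(C,F)=|F|\ln2-\ln|C|,
\]
where $\Ent$ is the Shannon entropy with natural logarithms. A \emph{reduced cell} is a cell together with an affine function $\varphi$ that has the following properties. Here $a$, the \emph{vector of the cell}, consists of the coefficients of $\varphi$ on $F$ and is zero elsewhere.
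\begin{itemize}
\item[(C1)] The halfspace $\{\varphi\ge0\}$ contains $C$. Either it lies in $\cL$ and $a\le0$ (a \emph{losing} cell), or it lies in $\cW$ and $a\ge0$ (a \emph{winning} cell).
\item[(C2)] $\norm a_2\le1$ and $\norm a_\infty\le\delta^8$. If $\norm a_2<1$, then $\varphi\ge\delta^{-2}$ on $C$.
\item[(C3)] $D(C,S)\le\delta^4|S|$ for all $S\subseteq F$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
Let $x$ be uniform on a reduced cell $C$, and let $v$ be supported on $F$. Then
\[
 \E(v\cdot x)^2\le4\bigl(D(C)+1\bigr)\norm v_2^2
 \qquad\text{and}\qquad
 \E|v\cdot x|\le2\delta^2\norm v_1+\delta^{-2}\norm v_\infty .
\]
\end{lemma}
\begin{proof}
Let $u$ be uniform on $X$. As $D(C,S)$ is the relative entropy of $x_S$ with respect to $u_S$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
 \E g(x_S)\le D(C,S)+\ln\E e^{g(u_S)}
\end{equation}
for every real function $g$. Recall also that $\E e^{v\cdot u}\le e^{\norm v_2^2/2}$.

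If $\norm v_2=1$ and $Y$ is an independent standard Gaussian variable, then $\E e^{(v\cdot u)^2/4}=\E e^{Y(v\cdot u)/\sqrt2}\le\E e^{Y^2/4}=\sqrt2$. The first claim follows from \eqref{eq:gibbs} with $S=F$ and $g=(v\cdot x)^2/4$.

For the second claim let $S_t=\{i:|v_i|>t\}$ and $Y_t=\sum_{i\in S_t}\operatorname{sign}(v_i)x_i$. By (C3) and \eqref{eq:gibbs},
\[
 \delta^2\,\E|Y_t|\le\delta^4|S_t|+\ln2+\delta^4|S_t|/2 ,
\]
so $\E|Y_t|\le2\delta^2|S_t|+\delta^{-2}$. Now integrate, using $v\cdot x=\int_0^{\norm v_\infty}Y_t\,dt$.
\end{proof}

Let $Q\subseteq X$ be a subcube, obtained by fixing the votes outside a set $V\subseteq N$. A cell \emph{lies in} $Q$ if $C\subseteq Q$ and $F\subseteq V$. Its \emph{head} is then $T(C)=V\setminus F$. A \emph{cell system} on $Q$ is a random pair $(x,C)$ with finitely many values, such that $x$ is uniform on $Q$, $C$ is either a reduced cell lying in $Q$ or the symbol $\bot$, and $x$ is uniform on $C$ conditionally on any value $C\ne\bot$. We associate with it the numbers
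\begin{align*}
 p_0&=\max_{i}\Pr\bigl(C\text{ is losing and }i\in T(C)\bigr),\\
 \sigma_0&=\E\Bigl[\bigl(|T(C)|+\delta^{-6}(D(C)+1)\bigr)\mathbf 1_{C\text{ is losing}}\Bigr],
\end{align*}
and the corresponding numbers $p_1,\sigma_1$ for winning cells. The \emph{overlap} of the system is $\omega=p_0\sigma_1+p_1\sigma_0$.

\begin{lemma}\label{lem:key}
If $Q$ has a cell system of overlap $\omega$, then some \WMG disagrees with $\Gamma$ on a fraction at most $\Pr(C=\bot)+O(\delta+\sqrt\omega)$ of $Q$. If moreover $Q=X$ and the law of $(x,C)$ is invariant under a transitive group of automorphisms of $\Gamma$, then this \WMG can be taken to be a quota game.
\end{lemma}
\begin{proof}
Let $(x,C)$ and $(y,C')$ be independent copies of the system, and let $\mathcal E$ be the event that $C$ is losing and $C'$ is winning. On $\mathcal E$ we write $T,\varphi,a$ for the head, function and vector of $C$, and $T',\psi,b$ for those of $C'$.

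\medskip\noindent
\emph{Step 1: separating two cells.}
Fix such cells with $T\cap T'=\emptyset$, and let $G=V\setminus(T\cup T')$. Then $a=a_{T'}+a_G$ and $b=b_T+b_G$. Consider the points $u\in Q$ that agree with $C$ on $T$ and with $C'$ on $T'$. On them
\[
 \varphi(u)=\varphi_0+a_G\cdot u,\qquad\psi(u)=\psi_0+b_G\cdot u
\]
for some constants $\varphi_0,\psi_0$. By (C1), the two values are never both nonnegative.

It follows that no $u\in[-1,1]^G$ makes both expressions at least $2\delta^8$. Otherwise the polytope of all such $u$ has a vertex, and at most two coordinates of that vertex differ from $\pm1$. By (C2), rounding them to a nearest sign leaves both expressions nonnegative, a contradiction. The minimax theorem now gives a number $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:dual}
 \lambda\varphi_0+(1-\lambda)\psi_0+\norm e_1\le2\delta^8,
 \qquad\text{where }e=\lambda a_G+(1-\lambda)b_G .
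\end{equation}
Both $\lambda$ and $e$ depend only on the two cells, and $\norm e_\infty\le\delta^8$. For $x\in C$ and $y\in C'$ we have
\begin{align*}
 \varphi(x)+a\cdot y&=\varphi_0+a_G\cdot(x+y)+a_{T'}\cdot x,\\
 \psi(y)+b\cdot x&=\psi_0+b_G\cdot(x+y)+b_T\cdot y .
\end{align*}
Together with \eqref{eq:dual} this gives
\begin{multline}\label{eq:pair}
 \lambda\bigl(\varphi(x)+a\cdot y\bigr)+(1-\lambda)\bigl(\psi(y)+b\cdot x\bigr)+\norm e_1\\
 \le2\delta^8+|e\cdot x|+|e\cdot y|+|a_{T'}\cdot x|+|b_T\cdot y| .
\end{multline}

\noindent
\emph{Step 2: good outcomes.}
Call an outcome in $\mathcal E$ \emph{good} if
\begin{itemize}
\item[(i)] $T\cap T'=\emptyset$;
\item[(ii)] $\norm{a_{T'}}_2$, $|a_{T'}\cdot x|$, $\norm{b_T}_2$ and $|b_T\cdot y|$ are at most $\delta^3$;
\item[(iii)] $|e\cdot x|$ and $|e\cdot y|$ are at most $\frac14\norm e_1+\delta^3$;
\item[(iv)] $|a\cdot y|$ and $|b\cdot x|$ are at most $1/\delta$.
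\end{itemize}
Given the two cells, Lemma~\ref{lem:entropy} and Markov's inequality show that (i) or one of the first two bounds in (ii) fails with probability at most
\[
 |T\cap T'|+5\delta^{-6}\bigl(D(C)+1\bigr)\sum_{i\in T'}a_i^2 .
\]
Since the cells are independent and $\norm a_2\le1$, the integral of this quantity over $\mathcal E$ is at most $5p_1\sigma_0$. The other two bounds in (ii) contribute at most $5p_0\sigma_1$. Given cells with disjoint heads, Lemma~\ref{lem:entropy} yields
\[
 \E|e\cdot x|\le2\delta^2\norm e_1+\delta^6\le8\delta^2\bigl(\tfrac14\norm e_1+\delta^3\bigr),
\]
and likewise for $y$. So (iii) contributes at most $16\delta^2$. Finally, $y$ is uniform on $Q$ and independent of $C$, and $x$ is uniform on $Q$ and independent of $C'$. By Chebyshev's inequality, (iv) contributes at most $2\delta^2$. Altogether
\begin{equation}\label{eq:bad}
 \Pr(\mathcal E\text{ and not good})\le\eta:=5\omega+18\delta^2 .
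\end{equation}

We claim that every good outcome satisfies
\begin{equation}\label{eq:good}
 \norm a_2=\norm b_2=1,\qquad\norm{a+b}_2\le8\delta^3,\qquad a\cdot y+b\cdot x\le5\delta^2 .
\end{equation}
By (ii) and (iii), inequality \eqref{eq:pair} implies
\begin{equation}\label{eq:main}
 \lambda\varphi(x)+(1-\lambda)\psi(y)+\tfrac12\norm e_1+\lambda\,a\cdot y+(1-\lambda)\,b\cdot x\le5\delta^3 .
\end{equation}
The first three terms are nonnegative, so by (iv) each of them is at most $2/\delta$. Hence $\norm e_2^2\le\norm e_1\norm e_\infty\le4\delta^7\le\delta^6$, and (ii) gives
\[
 \norm{\lambda a+(1-\lambda)b}_2\le2\delta^3 .
\]
By symmetry assume $\lambda\ge\frac12$. Then $\varphi(x)\le4/\delta<\delta^{-2}$, so $\norm a_2=1$ by (C2). The last display gives $1-\lambda\ge\lambda-2\delta^3$, that is, $\lambda\le\frac12+\delta^3$. Therefore $\psi(y)\le6/\delta<\delta^{-2}$, and $\norm b_2=1$ as well. Replacing $\lambda$ by $\frac12$ in the last display and in \eqref{eq:main}, we get $\frac12\norm{a+b}_2\le4\delta^3$ and $\frac12(a\cdot y+b\cdot x)\le5\delta^3+2\delta^2$. This proves \eqref{eq:good}.

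\medskip\noindent
\emph{Step 3: the weights.}
If $\Pr(\mathcal E)\le4\eta$, then losing cells or winning cells have probability at most $2\sqrt\eta$, and one of the two constant games proves the lemma. So assume $\Pr(\mathcal E)>4\eta$. By \eqref{eq:bad}, some value of $(x,C)$ with $C$ losing gives a good outcome with probability at least $\frac34$, conditionally on $C'$ being winning. Let $-m^*$ be the vector of that cell. By \eqref{eq:good}, $m^*$ is a nonnegative unit vector with $\norm{m^*}_\infty\le\delta^8$ and
\[
 \Pr\bigl(\norm{b-m^*}_2\le8\delta^3\bigm|C'\text{ is winning}\bigr)\ge\tfrac34 .
\]

For the first assertion of the lemma put $m=m^*$. For the second put $m=(1,\ldots,1)/\sqrt n$. In that case the last inequality also holds for the image $gm^*$ under any element $g$ of the group. Two events of probability at least $\frac34$ intersect, so $\norm{gm^*-m^*}_2\le16\delta^3$. By transitivity, the average of the vectors $gm^*$ is a nonnegative multiple of $m$. It lies within $16\delta^3$ of the unit vector $m^*$, and so $\norm{m-m^*}_2\le32\delta^3$. Also $\norm m_\infty\le\norm{m^*}_\infty$.

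In both cases $m$ is a nonnegative unit vector supported on $V$, with $\norm m_\infty\le\delta^8$, and a winning $C'$ has $\norm{b-m}_2\le40\delta^3$ with conditional probability at least $\frac34$. By \eqref{eq:good}, such a $C'$ never forms a good outcome with a cell $C$ for which $\norm{a+m}_2>48\delta^3$. Independence and \eqref{eq:bad} give
\[
 \Pr\bigl(\mathcal E\text{ and }\norm{a+m}_2>48\delta^3\bigr)\le2\eta .
\]
Hence, apart from a set of probability $3\eta$, every outcome in $\mathcal E$ is good and has $\norm{a+m}_2\le48\delta^3$. By \eqref{eq:good} it then also has $\norm{b-m}_2\le56\delta^3$.

\medskip\noindent
\emph{Step 4: the quota.}
Write
\[
 m\cdot x-m\cdot y=(a\cdot y+b\cdot x)+(m-b)\cdot x-(m+a)\cdot y .
\]
As for (iv), the bounds $|(m-b)\cdot x|\le\norm{m-b}_2/\delta$ and $|(m+a)\cdot y|\le\norm{m+a}_2/\delta$ hold on $\mathcal E$ outside a set of probability $2\delta^2$. So $m\cdot x-m\cdot y\le109\delta^2$ on $\mathcal E$, outside a set of probability $3\eta+2\delta^2$. By the Berry--Esseen theorem, the distribution function of $m\cdot x$ differs from the standard normal one by at most $\sum_i|m_i|^3\le\delta^8$. Conditioning on $y$, we get $\Pr(0\le m\cdot x-m\cdot y\le109\delta^2)=O(\delta^2)$. Consequently
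\begin{equation}\label{eq:rank}
 \Pr(\mathcal E\text{ and }m\cdot x\ge m\cdot y)\le\gamma^2
\end{equation}
for some positive $\gamma=O(\sqrt\eta)=O(\delta+\sqrt\omega)$.

Let $\theta$ be the least element of $\{-\infty\}\cup\{m\cdot u:u\in Q\}$ with $\Pr(C\text{ is losing},\ m\cdot x>\theta)\le\gamma$. If $\theta$ is finite, then $\Pr(C\text{ is losing},\ m\cdot x\ge\theta)>\gamma$, and \eqref{eq:rank} gives $\Pr(C'\text{ is winning},\ m\cdot y\le\theta)\le\gamma$. This is trivially true for $\theta=-\infty$ as well. So the \WMG $\{u:m\cdot u>\theta\}$ errs on a fraction at most $\Pr(C=\bot)+2\gamma$ of $Q$. It is a quota game when $m$ is constant.
\end{proof}

It remains to construct cell systems of small overlap. The \emph{scales} of a vector $v$ are the nonempty sets of the form $\{i:2^j\le|v_i|<2^{j+1}\}$ with $j\in\mathbb Z$. A scale is \emph{large} if it contains a player with $|v_i|>\delta^{10}$. The next lemma is a form of the argument on geometrically decreasing weights from~\cite{Se07,DGJSV10}.

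\begin{lemma}\label{lem:scales}
Let $k\ge1$. After multiplying $v$ by a positive number and adjusting $s$, any halfspace $\{v\cdot x\ge s\}$ can be written so that $\Pr(s\le v\cdot x<s+1)\le\delta^22^{-k}$ and $v$ has at most $20k/\delta$ large scales.
\end{lemma}
\begin{proof}
Put $t=\lceil k+2\log(1/\delta)\rceil$ and $K=2t+\lceil10\log(1/\delta)\rceil$, so that $K\le20k/\delta$. Multiplying $v$ and $s$ by a power of two changes neither the halfspace nor the scales. Suppose that there are at most $K$ scales. Lower $s$ slightly, keeping the halfspace, so that $v\cdot x\ne s$ on $X$. After multiplication by a large power of two, the probability in question is zero.

Otherwise let $j_1>j_2>\cdots$ be the exponents of the scales, and normalize so that $j_{2t}=0$. Outside the first $K$ scales we have $|v_i|<2^{j_K}\le2^{2t-K}\le\delta^{10}$. Choose one player from each of the scales with exponents $j_2,j_4,\ldots,j_{2t}$. The absolute values of their weights are at least $1$, and each is more than twice the next. So the $2^t$ signed sums of these weights are at mutual distance at least $2$. Whatever the other votes are, at most one of these sums puts $v\cdot x$ in $[s,s+1)$. The probability is therefore at most $2^{-t}$.
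\end{proof}

Put $k_0=\log(2\dim(\Gamma))$, $k_1=\log(2\codim(\Gamma))$, and $M_j=100k_j\delta^{-17}$ for $j=0,1$. Apply Lemma~\ref{lem:scales} with $k=k_0$ to the halfspaces covering $\cL$, and with $k=k_1$ to those covering $\cW$. Assign each $x\in X$ to the first of these halfspaces for which $v\cdot x\ge s+1$. The set $Z$ of unassigned points has $\Pr(Z)\le\delta^2$. The nonempty classes of the assignment, each with $F=N$, are the \emph{initial cells}.

To \emph{split} a cell along $S\subseteq F$ is to partition it according to $x_S$. The nonempty parts are cells with free set $F\setminus S$, and they keep the pair $(v,s)$. We maintain a decision tree, initially a single leaf, and a partition of $X\setminus Z$ into cells, each lying in the subcube of a leaf. Heads are taken with respect to that subcube. A cell is losing or winning according to its points. We allow three operations.
\begin{itemize}
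\item[(R1)] If $D(C,S)>\delta^4|S|$ for some $S\subseteq F$, split $C$ along $S$.
\item[(R2)] If a large scale $J$ of the vector $v$ of $C$ has $0<|J\cap F|<4\delta^{-16}$, split $C$ along $J\cap F$.
\item[(R3)] Let $Q$ be a leaf and $i$ a player. Suppose that the losing cells with $i$ in their head fill more than a fraction $\delta^2/M_1$ of $Q$, or that the winning ones fill more than a fraction $\delta^2/M_0$. Then ask player $i$ at $Q$, and split along $\{i\}$ the cells of $Q$ in which $i$ is free.
\end{itemize}
Every operation shrinks a free set or asks a player who has not yet been asked on that path. So every sequence of operations is finite.

\begin{lemma}\label{lem:process}
After any sequence of operations the following hold.
\begin{itemize}
\item[(a)] The sum of $\Pr(C)\bigl(|T(C)|+\delta^{-6}(D(C)+1)\bigr)$ over the losing cells is at most $M_0$. Over the winning cells it is at most $M_1$.
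\item[(b)] The expected number of players asked by the tree is at most $2M_0M_1/\delta^2$.
\item[(c)] A cell to which neither (R1) nor (R2) applies is reduced, with the function $\varphi(x)=(v\cdot x-s)/\max(\norm{v_F}_2,\delta^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi_0=\sum\Pr(C)D(C)$ and $\Theta_0=\sum\Pr(C)|T(C)|$, summed over the losing cells. Define $\Phi_1,\Theta_1$ in the same way for the winning cells.

(a) Initially $\Theta_0=0$ and $D(C)=\ln(1/\Pr(C))$. So $\Phi_0$ is at most the entropy of a partition of $X$ into $\dim(\Gamma)+1$ parts, which is at most $k_0$. By the chain rule for entropy, splitting a losing cell $C$ along $S$ lowers $\Phi_0$ by exactly $\Pr(C)D(C,S)$. Hence $0\le\Phi_0\le k_0$ at all times.

An operation (R1) on a losing cell raises $\Theta_0$ by $\Pr(C)|S|$ and lowers $\Phi_0$ by at least $\delta^4\Pr(C)|S|$. These operations therefore add at most $k_0\delta^{-4}$ to $\Theta_0$ in total. Among the successive cells containing a given point, (R2) is used at most once for each large scale. So these operations add at most $80k_0\delta^{-17}$. Operation (R3) enlarges no head. The total increase of $\Theta_0$ is thus at most $81k_0\delta^{-17}$, and the sum in (a) is at most $\Theta_0+\delta^{-6}(k_0+1)\le M_0$. The winning cells are treated in the same way.

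(b) An operation (R3) raises the expected number of questions by $\Pr(Q)$. It removes $i$ from all heads in $Q$, so it lowers $\Theta_0/M_0+\Theta_1/M_1$ by at least $\Pr(Q)\delta^2/(M_0M_1)$. This quantity starts at zero and stays nonnegative, and its total increase is at most $2$ by the proof of (a).

(c) Properties (C1) and (C3) and the bound $\norm a_2\le1$ are immediate. If $\norm a_2<1$, then the denominator of $\varphi$ is $\delta^2$. As $v\cdot x\ge s+1$ on $C$, we get $\varphi\ge\delta^{-2}$ on $C$. If $\norm{v_F}_\infty\le\delta^{10}$, then $\norm a_\infty\le\delta^8$. Otherwise a free player with the largest $|v_i|$ lies in a large scale. Since (R2) does not apply, that scale contains at least $4\delta^{-16}$ free players, each with $|v_i|\ge\frac12\norm{v_F}_\infty$. Then $\norm{v_F}_2\ge\delta^{-8}\norm{v_F}_\infty$, and again $\norm a_\infty\le\delta^8$.
\end{proof}

The three theorems now follow from Lemmas~\ref{lem:hybrid}, \ref{lem:key} and~\ref{lem:process}.

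\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Apply (R1)--(R3) as long as possible. For each leaf $Q$, a uniform point of $Q$ together with its cell, or with $\bot$ if the point lies in $Z$, is a cell system on $Q$. Since (R3) does not apply, its overlap is at most $\delta^2(\sigma_1/M_1+\sigma_0/M_0)$. By Lemma~\ref{lem:process}(a), the mean overlap, with weights $\Pr(Q)$, is at most $2\delta^2$. Label each leaf with the \WMG of Lemma~\ref{lem:key}. By concavity of the square root, the resulting \WMG-tree has distance at most $\Pr(Z)+O(\delta)=O(\delta)$ from $\Gamma$.

Cut the tree at depth $\lfloor2M_0M_1/\delta^3\rfloor=O(\delta^{-37}\Lambda(\Gamma))$ and label the new leaves arbitrarily. By Lemma~\ref{lem:process}(b) and Markov's inequality, this adds at most $\delta$ to the distance. Take $\delta$ to be a small constant multiple of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banzhaf}]
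Theorem~\ref{thm:tree} gives a \WMG-tree of depth $h=O(\varepsilon^{-37}\Lambda(\Gamma))$ within distance $\varepsilon/2$ of $\Gamma$. By Lemma~\ref{lem:hybrid}, $h\max_i\beta_i\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:may}]
Apply only (R1) and (R2), as long as possible. This gives a cell system $(x,C)$ on $X$ with $\sigma_j\le M_j$ for $j=0,1$. Let $g$ be an independent uniform automorphism of $\Gamma$. Automorphisms map reduced cells to reduced cells, so $(gx,gC)$, with $g\bot=\bot$, is an invariant cell system with the same $\sigma_0$ and $\sigma_1$. By transitivity, the probability of lying in the head of a losing cell is now the same for all players, and likewise for winning cells. Hence $p_j\le M_j/n$ and
\[
 \omega\le2M_0M_1/n=O\bigl(\delta^{-34}\Lambda(\Gamma)/n\bigr).
\]
Take $\delta$ to be a small constant multiple of $\varepsilon$. If $\kappa$ is large enough, then $\omega\le\delta^2$, and Lemma~\ref{lem:key} gives a quota game within distance $O(\delta)\le\varepsilon$ of $\Gamma$.
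\end{proof}

\begin{corollary}
Consider a sequence of transitive simple games whose number $n$ of players tends to infinity.
\begin{itemize}
\item[(a)] If the dimension is bounded and the distance from the set of quota games is bounded away from zero, then the codimension is $2^{\Omega(n)}$. The same holds with dimension and codimension exchanged.
\item[(b)] If the games are self-dual and have dimension $2^{o(\sqrt n)}$, then their distance from simple majority tends to zero.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), Theorem~\ref{thm:may} gives $\Lambda=\Omega(n)$. In (b), the codimension equals the dimension, so $\Lambda=o(n)$ and the games are within $o(1)$ of quota games. In a self-dual game half of the coalitions win. So a fraction $\frac12+o(1)$ wins in these quota games, as it does in simple majority. Since the winning families of any two quota games are nested, the claim follows.
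\end{proof}

Kurz \emph{et al.}~\cite[Proposition 1]{KMOS16} deduced from one family of games that converting an intersection into a union takes exponential time in the worst case. By part (a), the output is exponentially long for \emph{every} transitive game of bounded dimension that stays away from the quota games.

Note that Lemmas~\ref{lem:hybrid} and \ref{lem:entropy}--\ref{lem:process} use monotonicity only for the signs of the weights. So Theorems~\ref{thm:tree} and~\ref{thm:banzhaf} hold for any Boolean function whose false and true points are unions of $d$ and $c$ halfspaces, with $\Lambda=\log2d\,\log2c$ and with arbitrary threshold functions in place of \WMG{}s.

\section{Future work}

The powers of $\varepsilon$ in our bounds are too large for voting bodies of realistic size, and we do not know the right ones. A polylogarithmic gap remains between Example~\ref{ex:tribes} and Theorems~\ref{thm:tree} and~\ref{thm:banzhaf}. It would also be interesting to replace the uniform distribution by the one behind the Shapley--Shubik index. Finally, our construction searches through all sets of players in (R1), and we leave open whether a tree as in Theorem~\ref{thm:tree} can be evaluated efficiently from the two representations.

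\end{document}
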